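\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,indentfirst}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}

\title{One-Switch Preferences and the Sure-Thing Principle for Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Suppose that two prospects are subject to the same independent random delay. The sure-thing principle requires that a ranking which holds after every possible piece of news about this delay also holds before the news arrives. We determine all continuous time preferences that satisfy this principle and are homogeneous in the utility of outcomes. Up to a stationary correction factor, they follow one of two rules. Either the decision-maker takes an expected utility over the delay, with exponentially reweighted probabilities, or she replaces the delay by an average delay. The second rule requires Bell's one-switch property, and its average must be generated by sums of exponentials or by linear times exponential functions. We assume neither separability, nor the independence axiom, nor smoothness. We then drop homogeneity and assume instead that riskless sequences have a discounted utility representation with unbounded utility. Among continuous non-exponential discount functions, the one-switch functions are exactly those that leave an alternative to expected utility (reweighted and corrected). If discounting is hyperbolic and stochastically shorter delays are preferred, the principle is equivalent to ordinary expected utility over delays.

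\newpage

In this paper we study the place of the one-switch property in the theory of choice under uncertain timing. Preferences have this property, due to Bell \cite{bell}, if lengthening a common delay reverses the ranking of two alternatives at most once. Anchugina \cite{anch}, completing Bell's analysis, showed that discounted utility (DU) preferences over sequences have it exactly when the discount function is a sum of two exponentials or is linear times exponential. In this literature the property is an assumption, adopted because it is the simplest departure from stationarity. Here it will appear as a conclusion.

Our axiom does not mention switching. Imagine a choice between two projects, neither of which can start until a permit is granted. The waiting time is random and independent of the projects. If the first project would be chosen after good news about the permit, and also after bad news, then it should be chosen before the news arrives. This is Savage's \cite{savage} sure-thing principle, restricted to news about a common delay. Expected utility satisfies it. We ask what else does.

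Theorem \ref{main} gives the complete answer for continuous preferences that are homogeneous, so that rankings do not change when the utilities of all outcomes are multiplied by the same number. Apart from a stationary correction, which cancels whenever two prospects share a delay, the decision-maker must either average the utilities of the delayed prospect or average the delay itself. She can do the latter only if her preferences have the one-switch property. The admissible averages of the delay correspond to the two functional forms of Bell and Anchugina, although no DU representation is assumed. In particular, a single pair of prospects whose ranking switches twice forces the expected utility form, up to the correction and an exponential reweighting, on every random delay of every prospect.

Theorem \ref{du} replaces homogeneity by a DU representation, with unbounded utility, for riskless sequences. Unless the discount function is one-switch, the decision-maker must again average utilities. This gives a new characterisation of the non-exponential one-switch discount functions (Corollary \ref{char}). For a hyperbolic discounter who prefers stochastically shorter delays, both the correction and the reweighting vanish (Corollary \ref{hyp}).

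The closest earlier work is that of Mu, Pomatto, Strack and Tamuz \cite{mpst}. They characterise monotone preferences over time lotteries whose rankings are unaffected by a common random delay, and find many that violate expected utility. They motivate their axiom as stationarity combined with consistency under information about the delay. We keep the consistency requirement, allow partial information, and discard stationarity. DeJarnette et al.\ \cite{ddgo} study time lotteries under the expected utility model that we derive in Corollary \ref{hyp}. Bell and Fishburn \cite{bf} impose the one-switch property within several specific non-expected utility models, and Abbas and Bell \cite{ab} impose it on ordinal utility.

Our method is related to that of Gilboa and Schmeidler \cite{gs}, who derive expected utility from rankings indexed by beliefs. The idea of passing from pairs of alternatives to triples and quadruples, used in Section \ref{ties}, comes from their work. Their diversity axiom excludes dominated alternatives and therefore fails here. O'Callaghan \cite{oc} and Perea \cite{perea} replace it by other axioms. We impose no such axiom, and the one-switch preferences are the exceptions that result.

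We set up the model in Section \ref{prelim}. Section \ref{stp} introduces the sure-thing property and characterises the homogeneous preferences that exhibit it. Section \ref{secdu} treats discounted utility and impatience, and Section \ref{disc} concludes.

\section{Preliminaries}\label{prelim}

Time is $T=[0,\infty)$. We fix a continuous, strictly increasing and unbounded utility function $u$ on $[0,\infty)$ with $u(0)=0$, and record every outcome in units of $u$. Let $\mathcal A$ be the set of finite sequences of dated outcomes $({\bf x},{\bf t})$ with at least one positive outcome. Zero outcomes are ignored.

A {\em prospect} is a finitely supported lottery over $\mathcal A$. For $\lambda>0$, the prospect $\lambda a$ is obtained by multiplying all outcomes of $a$ by $\lambda$. A {\em random delay} is a finitely supported distribution $Z$ on $T$, and $Z(t)$ is the probability of $t$. We write $\cZ$ for the set of random delays and $\cZ_E$ for those supported in a finite set $E$. Sure delays are identified with numbers. The independent sum of $Y$ and $Z$ is $Y+Z$, and their mixture with weight $\theta$ on $Y$ is $Y\theta Z$. Segments and convexity in $\cZ$ always refer to mixtures. The prospect $a+Z$ is obtained by postponing all dates of $a$ by one independent draw from $Z$.

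Preferences $\succcurlyeq$ are defined on a domain $\cL$, which may be any of the following:
\begin{itemize}
\item $\cL_1$, the time lotteries $(x,0)+Z$ with $x>0$;
\item $\cL_2$, the randomly delayed sequences $a+Z$ with $a\in\mathcal A$;
\item $\cL_3$, all prospects.
\end{itemize}
In each domain any two prospects are joined by a path along which only outcomes and probabilities vary.

Throughout the paper, $\succcurlyeq$ is represented by a function $U\colon\cL\to(0,\infty)$ such that $U(\lambda a)$ is strictly increasing in $\lambda$. We assume that $U$ is jointly continuous in the outcomes, dates and probabilities that describe a prospect, for any fixed number of these parameters. Some outcomes and probabilities may be zero.

We call $U$ {\em homogeneous} if $U(\lambda a)=\lambda U(a)$. We say that $U$ {\em extends DU} if $U({\bf x},{\bf t})=\sum_iD(t_i)x_i$ on $\mathcal A$, where $D$ is a {\em discount function}: continuous and strictly decreasing, with $D(0)=1$ and $D(t)\to0$ as $t\to\infty$.

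\begin{definition}[\cite{bell,anch}]
Preferences exhibit the {\em one-switch property} if, for all $a,b\in\cL$, either the ranking of $a+t$ and $b+t$ is the same for all $t\in T$, or there is $t^*\in T$ such that one strict ranking holds for $t<t^*$ and the opposite one for $t>t^*$.
\end{definition}

Put $\varphi_\gamma(x)=(e^{\gamma x}-1)/\gamma$ for $\gamma\ne0$ and $\varphi_0(x)=x$. For $\beta,\gamma\in\R$ let
\[
V_{\beta,\gamma}=\operatorname{span}\{e^{\beta t},\ e^{\beta t}\varphi_\gamma(t)\}.
\]
This space consists of sums of two exponentials if $\gamma\neq0$, and of linear times exponential functions if $\gamma=0$.

\begin{proposition}[{\cite[Proposition 4 and Corollary 17]{anch}}]\label{ba}
DU preferences on $\mathcal A$ exhibit the one-switch property if and only if $D$ lies in some $V_{\beta,\gamma}$. Explicitly, either $D(t)=\alpha e^{-rt}+(1-\alpha)e^{-(r+\eta)t}$ with $r,\eta>0$ and $0<\alpha\le 1+r/\eta$, or $D(t)=(1+\eta t)e^{-rt}$ with $r>0$ and $0\le\eta\le r$.
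\end{proposition}

We call these the {\em one-switch discount functions}.

We also use a classical fact. Let $V$ be a finite-dimensional space of continuous functions on $T$ that is invariant under the translations $h\mapsto h(s+\cdot)$. The translations form a continuous matrix semigroup, so $V$ is the solution space of a linear differential equation with constant coefficients. If $\dim V=1$, then $V$ is spanned by an exponential. If $\dim V=2$, then
\begin{equation}\label{ode}
V=V_{\beta,\gamma}\quad\text{or}\quad V=\operatorname{span}\{e^{\beta t}\cos\omega t,\ e^{\beta t}\sin\omega t\}\text{ with }\omega>0.
\end{equation}

\section{The sure-thing property}\label{stp}

\subsection{Two ways to evaluate a random delay}

\begin{definition}
Preferences exhibit the {\em sure-thing property} if, for all $a,b\in\cL$, all $Y,Z\in\cZ$ and all $\theta\in(0,1)$,
\[
a+Y\succcurlyeq b+Y\ \text{ and }\ a+Z\succcurlyeq b+Z\quad\text{imply}\quad a+(Y\theta Z)\succcurlyeq b+(Y\theta Z),
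\]
with strict preference if either premise is strict.
\end{definition}

For a function $h$ on $T$, define the reweighted expectation and the average delay by
\[
E^\beta_Z\,h(t)=\frac{\sum_tZ(t)e^{\beta t}h(t)}{\sum_tZ(t)e^{\beta t}},\qquad
\Psi_{\beta,\gamma}(Z)=\varphi_\gamma^{-1}\big(E^\beta_Z\,\varphi_\gamma(t)\big).
\]
For example, $\Psi_{0,0}$ is the mean. Exponential reweighting commutes with independent sums, so $\Psi_{\beta,\gamma}(Y+Z)=\Psi_{\beta,\gamma}(Y)+\Psi_{\beta,\gamma}(Z)$.

A {\em stationary correction} is a function $\Phi\colon\cZ\to\R$ that vanishes on sure delays and satisfies $\Phi(Y+Z)=\Phi(Y)+\Phi(Z)$. Examples are zero, the variance, and the difference of two average delays.

\begin{definition}
We say that $U$ {\em averages delays} if there are $\beta,\gamma\in\R$ and a stationary correction $\Phi$ such that
\begin{equation}\label{A}
U(a+Z)=e^{-\Phi(Z)}\,U\big(a+\Psi_{\beta,\gamma}(Z)\big)\quad\text{for all }a,Z.
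\end{equation}
We say that $U$ {\em averages utilities} if there are $\beta\in\R$, a stationary correction $\Phi$ and a continuous strictly increasing $\phi\colon(0,\infty)\to\R$ such that $W=\phi\circ U$ satisfies one of the identities
\begin{equation}\label{B}
\begin{aligned}
W(a+Z)&=e^{-\Phi(Z)}E_Z^\beta\,W(a+t)&&\text{for all }a,Z,\\
W(a+Z)&=E_Z^\beta\,W(a+t)-\Phi(Z)&&\text{for all }a,Z.
\end{aligned}
\end{equation}
\end{definition}

\begin{proposition}\label{suff}
Preferences exhibit the sure-thing property if $U$ averages utilities, or if $U$ averages delays and the one-switch property holds.
\end{proposition}

\begin{proof}
Under \eqref{B}, the ranking of $a+Z$ and $b+Z$ is given by the sign of $\sum_tZ(t)e^{\beta t}[W(a+t)-W(b+t)]$, which is affine in $Z$.

Under \eqref{A}, it is the ranking at the sure delay $\Psi(Z)$, where $\Psi=\Psi_{\beta,\gamma}$. The number $\Psi(Y\theta Z)$ lies between $\Psi(Y)$ and $\Psi(Z)$, strictly so if they differ. If $a$ is weakly preferred at two different sure delays, then by the one-switch property either the ranking is constant or $a$ is strictly preferred at every delay between them.
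\end{proof}

Both rules can be used to construct preferences. Start from a homogeneous utility on riskless alternatives and a continuous $\Phi$. Then \eqref{A}, or its counterpart \eqref{power} below, defines $U$ on $\cL_1$ or $\cL_2$, and additivity shows that the same formula holds for risky $a$. Under \eqref{A} the one-switch property passes to the extension, because $a+Z$ has the same utility at every further delay as the riskless alternative $e^{-\Phi(Z)}(a+\Psi_{\beta,\gamma}(Z))$.

\subsection{The geometry of ties}\label{ties}

In this subsection we assume the sure-thing property. We identify a function $w$ on $T$ with the affine function $w(Z)=\sum_tZ(t)w(t)$ on $\cZ$. Two prospects $a,b$ are {\em tied at $Z$} if $a+Z\sim b+Z$. They {\em cross} if $U(a+Z)-U(b+Z)$ takes both signs. The first lemma is a separation argument familiar from the theory of betweenness \cite{dekel}.

\begin{lemma}\label{hyper}
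If $a$ and $b$ cross, there is a function $w_{ab}$ on $T$, unique up to a positive factor, such that $w_{ab}(Z)$ has the sign of $U(a+Z)-U(b+Z)$ for all $Z$. With a suitable normalisation, $w_{\lambda a,\mu b}(t)$ is continuous in $(\lambda,\mu,t)$ for $\lambda,\mu$ near $1$.
\end{lemma}

\begin{proof}
Let $\delta(Z)=U(a+Z)-U(b+Z)$. By the sure-thing property there are sure delays with $\delta(t_+)>0>\delta(t_-)$. Take a finite set $E$ containing them. In $\cZ_E$ the sets $\{\delta>0\}$ and $\{\delta<0\}$ are convex and relatively open. Hence some non-zero affine function $w$ is non-negative on the first and non-positive on the second, and $w$ takes both signs.

Every zero of $w$ is a limit of points where $w>0$ and of points where $w<0$, so it lies in neither set. Every zero of $\delta$ is a limit of points of both sets, as we see by mixing it with $t_\pm$, so it is a zero of $w$. Thus $w$ and $\delta$ have the same sign. This determines $w$ up to a positive factor, and the normalisation $w(t_+)=1$ makes the choices for different $E$ agree.

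Given $t$, choose $\theta>0$ so small that $\delta(Y)>0$ for $Y=t\theta t_+$. Each of the segments from $t_-$ to $t_+$ and from $t_-$ to $Y$ contains exactly one zero of $\delta$, at which the sign changes. The mixture weights of these zeros vary continuously with $(\lambda,\mu,t)$. They determine $w(t_-)$, then $w(Y)$, and then $w(t)$.
\end{proof}

We call $a,b,c$ {\em transversal} if $b$ crosses both $a$ and $c$, and the image of $\cZ$ under $(w_{ab},w_{bc})$ contains a neighbourhood of the origin. By Lemma \ref{hyper}, this property survives small rescalings of the three prospects. The next lemma shows that it does not depend on their order.

\begin{lemma}\label{tri}
If $a,b,c$ are transversal, then $a$ and $c$ cross and $w_{ac}$ is a combination of $w_{ab}$ and $w_{bc}$ with positive coefficients.
\end{lemma}

\begin{proof}
By transitivity, $a$ and $c$ cross and $w_{ac}$ vanishes wherever $w_{ab}$ and $w_{bc}$ do. Choose $Z_1,Z_2,Z_3$ whose images form a triangle with the origin in its interior. Write $w_{ac}=\alpha w_{ab}+\alpha'w_{bc}+\alpha''+v$, where $v$ is affine and vanishes at each $Z_i$. Some mixture of the $Z_i$ is mapped to the origin, so $\alpha''=0$. For any $Z$, some mixture of the $Z_i$ and $Z$, with positive weight on $Z$, is also mapped to the origin. Hence $v(Z)=0$. Transitivity at delays with images $(\varepsilon,0)$ and $(0,\varepsilon)$ gives $\alpha,\alpha'>0$.
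\end{proof}

Suppose that affine functions $\ell_a$ and $\ell_b$ have been assigned to two crossing prospects. We say that they {\em fit} if $\ell_a-\ell_b$ is a positive multiple of $w_{ab}$.

\begin{lemma}\label{tetra}
Suppose that $\ell_a$ and $\ell_b$ fit.
\begin{enumerate}[(i)]
\item If $a,b,c$ are transversal, exactly one $\ell_c$ fits both $\ell_a$ and $\ell_b$.
\item If every three of $a,b,c,d$ are transversal, and each of $\ell_c,\ell_d$ fits both $\ell_a$ and $\ell_b$, then $\ell_c$ and $\ell_d$ fit.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{tri} and the linear independence of $w_{ac}$ and $w_{cb}$.

In (ii), both $\ell_c-\ell_d$ and $w_{cd}$ are positive combinations of $w_{ca},w_{ad}$, and also of $w_{cb},w_{bd}$. If these two pairs span different planes, the conclusion follows. If they span the same plane, then $w_{ad}$ is a combination of $w_{ca}$ and $w_{cb}$, so $d$ is tied with $a,b,c$ wherever these three are tied. This is false for $\lambda d$ when $\lambda\ne1$. Hence the conclusion holds for $\lambda d$, with $\ell_{\lambda d}$ given by (i), for all $\lambda\neq1$ near $1$. Let $\lambda\to1$. The limiting multiple is non-zero because $w_{ca}$ and $w_{ad}$ are independent.
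\end{proof}

The following language will help us to find transversal triples. Let $Z$ be a relative interior point of a polytope $\Delta\subset\cZ$. Consider a class of prospects that are tied at $Z$, and identify those that are tied throughout $\Delta$. By the sure-thing property, two distinct members of the class cross within $\Delta$. They are therefore tied exactly on a hyperplane section $H$ of $\Delta$ through $Z$. The {\em line} through them consists of all members that are tied with them throughout $H$. Two distinct members lie on exactly one line, and three members that do not lie on a line are transversal.

\subsection{Representation of homogeneous preferences}

\begin{theorem}\label{main}
Let $U$ be continuous and homogeneous on $\cL_1$, $\cL_2$ or $\cL_3$. Then $\succcurlyeq$ exhibits the sure-thing property if and only if at least one of the following holds.
\begin{enumerate}[(a)]
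\item Preferences exhibit the one-switch property and $U$ averages delays.
\item There are $\beta,\kappa\in\R$ and a stationary correction $\Phi$ such that
\begin{equation}\label{power}
U(a+Z)=e^{-\Phi(Z)}\Big(E^\beta_Z\,U(a+t)^\kappa\Big)^{1/\kappa}\quad\text{for all }a,Z,
\end{equation}
where for $\kappa=0$ the power mean is read as the geometric mean.
\end{enumerate}
\end{theorem}

Formula \eqref{power} is \eqref{B} with $\phi(x)=x^\kappa/\kappa$ or $\phi(x)=\ln x$, so the ``If'' part is Proposition \ref{suff}. For the ``Only If'' part, assume the sure-thing property and put
\[
f_a(Z)=\ln U(a+Z),\qquad g_{ab}=f_a-f_b.
\]
We call the functions $g_{ab}$ {\em differences}. Applying the sure-thing property to $a$ and $e^rb$ for all $r$, we see that a difference is constant or strictly monotone on each segment. Its level sets, at levels strictly between its infimum and supremum, are the hyperplanes $w_{a,e^rb}=0$.

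The proof divides according to whether different pairs of prospects produce the same hyperplanes. If they do, invariance under delay leads to \eqref{ode} and to case (a). If they do not, the hyperplanes form a rigid configuration, which leads to case (b).

\begin{lemma}\label{caseone}
If all non-constant differences have the same level sets, then (a) holds.
\end{lemma}

\begin{proof}
We first find an average $\Psi=\Psi_{\beta,\gamma}$ such that
\begin{equation}\label{through}
g(Z)=g(\Psi(Z))\quad\text{for every difference }g\text{ and every }Z.
\end{equation}
If all differences are constant, any average will do. Otherwise fix a non-constant $g=g_{ab}$. Call $w$ a {\em level function} if it is a non-zero multiple of $w_{a,e^rb}$ with $\inf g<r<\sup g$. Two level functions with a common zero in $\cZ$ are proportional.

Let $w$ be a level function, and suppose that $w(Y+\cdot)$ takes both signs. Its zero set is a level set of the non-constant difference $g_{a+Y,b+Y}$, and hence of $g$. This level is not an extreme value of $g$, since $g$ is strictly monotone on a segment that crosses it. So $w(Y+\cdot)$ is again a level function.

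Let $V$ be the span of the translates of $w$. Suppose that $w$, $w(t_1+\cdot)$ and $w(t_2+\cdot)$ are independent. Choose $Y$ with support $\{0,t_1,t_2\}$ and with so much weight on $0$ that $w(Y+\cdot)$ takes both signs. Let $Z$ be one of its zeros. The equation $w(Y'+Z)=0$ is a single affine condition on the triangle of delays $Y'$ supported in $\{0,t_1,t_2\}$, so it has a solution $Y'\ne Y$ close to $Y$. We obtain two non-proportional level functions that vanish at $Z$, a contradiction. Hence $\dim V\le2$.

Since $w$ is continuous and changes sign, $\dim V=2$ and \eqref{ode} applies. In the oscillating case all members of $V$ vanish at one and the same mixture of $0$ and $\pi/\omega$. This is impossible, because $V$ contains non-proportional level functions $w$ and $w(Y+\cdot)$. So $V=V_{\beta,\gamma}$, and $w$ is a multiple of
\begin{equation}\label{levelform}
e^{\beta t}\big(\varphi_\gamma(t)-\varphi_\gamma(s)\big)
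\end{equation}
for some $s>0$. If another level function vanishes at a sure delay $s'\in(0,s]$, it is proportional to $w(s-s'+\cdot)$. It follows that all level functions generate the same space $V$, and so have the form \eqref{levelform} with the same $\beta$ and $\gamma$. Each function \eqref{levelform} has the same sign at $Z$ as at $\Psi_{\beta,\gamma}(Z)$. This proves \eqref{through} for $g$, and by hypothesis for every difference.

By \eqref{through}, the number $\Phi(Z)=f_a(\Psi(Z))-f_a(Z)$ does not depend on $a$. This is \eqref{A}, and $\Phi$ vanishes on sure delays. Applying \eqref{A} to $a+Y$ and then to $a+\Psi(Z)$ gives
\[
f_a(Y+Z)=f_a\big(\Psi(Y)+\Psi(Z)\big)-\Phi(Y)-\Phi(Z),
\]
so $\Phi$ is additive. Finally, $\Psi$ runs monotonically through $[0,t]$ along the segment of mixtures of $0$ and $t$. By \eqref{through}, every difference is therefore constant or strictly monotone on the sure delays in $[0,t]$. Since $t$ is arbitrary, the one-switch property holds.
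\end{proof}

The next lemma is the main step. It is akin to the theorem of Graf and Sauer \cite{graf} on hexagonal webs of straight lines, but we give a direct proof that uses only continuity.

\begin{lemma}\label{casetwo}
Suppose that two non-constant differences have different level sets. Then there are $\kappa\in\R$, a prospect $c$, a positive continuous function $\ell$ on $T$, and affine functions $m_a$ such that
\begin{equation}\label{lin}
\varphi_\kappa\big(g_{ac}(Z)\big)=m_a(Z)/\ell(Z)\quad\text{for all }a,Z.
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: four prospects in general position.} There are non-constant differences $g,g'$ and delays $Y,Y'$ with $g(Y)=g(Y')$ and $g'(Y)\ne g'(Y')$. Choose $Y''$ with $g(Y'')\ne g(Y)$, and let $\Delta$ be the triangle with vertices $Y,Y',Y''$. Take a level chord of $g$ close to the side from $Y$ to $Y'$. Then $g'$ differs at its endpoints, and its midpoint $Z_0$ is interior to $\Delta$.

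Consider the prospects with $f_a(Z_0)=0$, and the lines among them defined by $\Delta$ and $Z_0$. Every prospect has a multiple in this class. The class is not a line, because $g$ and $g'$ have different level chords through $Z_0$. In the topology of pointwise convergence of the functions $f_a$ on $\Delta$, the class is connected and lines are closed. Hence the class is not the union of a line and one further member.

Take three members that are not on a line. If some member lies on none of the three lines joining them, add it. Otherwise two of these lines contain further members, and we take two members from each, avoiding their intersection. In both cases we obtain $a_1,\dots,a_4$, every three of which are transversal. Write $g_{ij}=g_{a_ia_j}$. For small $r$ let $w_{ij}^r=w_{a_i,e^ra_j}$, which has the sign of $g_{ij}-r$.

{\em Step 2: nearby level functions lie in a plane.} Assign fitting functions to $a_1$ and $a_2$. For small $s,s'$, let $P(s)$ and $Q(s')$ be the functions that Lemma \ref{tetra}(i) assigns to $e^sa_3$ and $e^{s'}a_4$. By Lemma \ref{tetra}(ii) and homogeneity, $P(s)-Q(s')$ is a positive multiple of $w_{34}^{s'-s}$. The identity
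\[
[P(0)-Q(r)]+[P(h)-Q(r+h)]=[P(0)-Q(r+h)]+[P(h)-Q(r)]
\]
shows that $w_{34}^r$ is a combination of $w_{34}^{r+h}$ and $w_{34}^{r-h}$. By repeated bisection and continuity, for small $\varepsilon$ all $w_{34}^r$ with $|r|\le\varepsilon$ lie in the span of $w_{34}^{\varepsilon}$ and $w_{34}^{-\varepsilon}$. The same argument applies to every pair. So the functions $w_{ij}^r$ with small $r$ span a two-dimensional space $S_{ij}$.

{\em Step 3: the local formula.} From now on $i,j,k\in\{1,2,3\}$. By Lemma \ref{tri}, $w_{13}^{r+r'}$ is a positive combination of $w_{12}^r$ and $w_{23}^{r'}$. Taking $r'=0$ and then $r=0$, we see that $S_{12}$, $S_{23}$ and $S_{13}$ all lie in $S_{13}+\R w_{23}^0$. The members of $S_{ij}$ that vanish at $Z_0$ are the multiples of $w_{ij}^0$, and the three functions $w_{ij}^0$ are pairwise independent. Hence the three planes are distinct, and any two of them intersect in the span of a function that equals $1$ at $Z_0$. There are two cases.

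If the three intersections are distinct, then $S_{ij}=\operatorname{span}\{\ell_i,\ell_j\}$, where $\ell_i(Z_0)=1$. Near $Z_0$ in $\Delta$ we have $\ln(\ell_i/\ell_j)=\chi_{ij}(g_{ij})$ for some functions $\chi_{ij}$.

Otherwise all three planes contain one function $\ell$ with $\ell(Z_0)=1$. Choose non-zero multiples $m_1$ of $w_{13}^0$ and $m_2$ of $w_{23}^0$ such that $m_1-m_2$ is a multiple of $w_{12}^0$, and put $m_3=0$. Near $Z_0$ in $\Delta$ we then have $(m_i-m_j)/\ell=\chi_{ij}(g_{ij})$.

In both cases the $\chi_{ij}$ are continuous and injective, vanish at $0$, and satisfy $\chi_{13}(r+r')=\chi_{12}(r)+\chi_{23}(r')$ for all small $r,r'$. They therefore coincide near $0$ with one non-zero linear function. In the first case call its slope $\kappa$, and put $\ell=\ell_3$ and $m_i=(\ell_i-\ell_3)/\kappa$. In the second case divide the $m_i$ by the slope and put $\kappa=0$.

Now $\ell,m_1,m_2$ are linearly independent on $\Delta$, and they are continuous on $T$ by Lemma \ref{hyper}. For small $r$, the function $w_{ij}^r$ is proportional to
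\[
v_{ij}^r=m_i-e^{\kappa r}m_j-\varphi_\kappa(r)\ell.
\]
The functions $v_{ij}^r$ are defined for all real $r$. Those belonging to different pairs $\{i,j\}$ are never proportional on $\Delta$, and
\begin{equation}\label{cocycle}
v_{ik}^{r+r'}=v_{ij}^r+e^{\kappa r}v_{jk}^{r'}.
\end{equation}

{\em Step 4: the formula is global.} Take a finite $E$ with $\Delta\subset\cZ_E$, and let $O$ be the relative interior of $\cZ_E$. Let $I_{ij}$ be the largest open interval around $0$ such that $v_{ij}^r$ vanishes on $O\cap\{g_{ij}=r\}$ for each $r\in I_{ij}$. Put
\[
G=\{Z\in O:\ g_{ij}(Z)\in I_{ij}\text{ for all three pairs}\}.
\]
This set is non-empty, and it is the intersection of $O$ with at most six open half-spaces.

Suppose that $G\ne O$. Choose a boundary point $Z\in O$ that lies on only one of the bounding hyperplanes. By continuity, a bounding hyperplane that comes from the pair $\{i,j\}$ is the zero set of some $v_{ij}^r$. So the hyperplane through $Z$ comes from only one pair, say $\{i,k\}$. For $Z'$ near $Z$ we have $g_{ij}(Z')\in I_{ij}$ and $g_{jk}(Z')\in I_{jk}$, and \eqref{cocycle} gives $v_{ik}^r(Z')=0$ for $r=g_{ik}(Z')$. An affine function that vanishes on a relatively open part of a hyperplane vanishes on all of it. Hence $I_{ik}$ can be enlarged, a contradiction.

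Thus $G=O$. By continuity, and since $E$ is arbitrary,
\[
m_i=\varphi_\kappa(g_{i3})\,\ell\quad\text{on }\cZ,\qquad i=1,2.
\]
If $\ell(Y)=0$ for some $Y$, then $m_1(Y)=0$. For each $Z\in\Delta$ near $Z_0$, the ratio $m_1/\ell$ is then constant on the half-open segment from $Z$ to $Y$. This gives $g_{13}(Z)=g_{13}(Y)$ for all such $Z$, which is false. Hence $\ell>0$.

{\em Step 5: all other prospects.} Put $c=a_3$, fix $a$, and define $m_a$ by \eqref{lin}. We must show that $m_a$ is affine. It is enough to do so on each triangle on which $\ell,m_1,m_2$ are independent. Indeed, independence is the non-vanishing of a determinant, so such triangles are dense among all triples of points in any $\cZ_E\supset\Delta$.

On such a triangle, $x_1=m_1/\ell$ and $x_2=m_2/\ell$ are coordinates that preserve straight lines. We show that $y=m_a/\ell$ is affine in $(x_1,x_2)$. The equation $g_{aa_i}=r$ is equivalent to
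\begin{equation}\label{plane}
m_a=m_i+\varphi_\kappa(r)(\ell+\kappa m_i),
\end{equation}
which describes a plane in $(x_1,x_2,y)$-space. If some $g_{aa_i}$ is constant on the triangle, we are done. Otherwise the level chords of $g_{aa_1},g_{aa_2},g_{aa_3}$ lift to three families of straight segments in the graph of $y$. We regard them as lines in the projective space with coordinates $(\ell:m_1:m_2:m_a)$.

No chord belongs to all three families, since $x_1$ and $x_2$ would both be constant on it. Moreover, by \eqref{plane}, all lines common to families $i$ and $j$ pass through one point, given by $m_a=m_i=m_j$ and $\ell+\kappa m_i=0$.

Fix an interior point of the triangle. The chords of two of the families cross there, and so all their nearby members cross each other. If two nearby lines of one of these two families are coplanar, all nearby lines of the other lie in that plane, and $y$ is affine near the point.

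Otherwise the nearby lines in each of the two families are pairwise skew. Three lines of the first lie on a non-singular quadric. This quadric contains every nearby line of the second, since it meets that line three times. It therefore contains the graph near the point. Only two lines on such a quadric pass through any point, so at every nearby point the third family shares its line with one of the other two. One of these two families must then share at least two nearby lines with the third. Those two lines have a common point, a contradiction. Thus $y$ is locally affine, and hence affine.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to derive (b) in the situation of Lemma \ref{casetwo}. Choose $b$ with $g_{bc}$ non-constant. Call $Y$ {\em regular} if $m_b(Y+\cdot)$ and $\ell(Y+\cdot)$ are linearly independent. The delay $0$ is regular. By considering a $2\times2$ determinant, we see that all but finitely many points of any segment starting at $0$ are regular.

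{\em Case 1: $\kappa\ne0$.} The functions $\ell_a=\ell+\kappa m_a$ are positive and affine, and $U(a+Z)^\kappa=H(Z)\ell_a(Z)$, where $H=e^{\kappa f_c}/\ell$. Rescale $\ell$ and the $m_a$ so that $H(0)=1$. Computing $U(a+Y+Z)$ in two ways gives
\begin{equation}\label{twoways}
H(Y+Z)\,\ell_a(Y+Z)=H(Z)\,\ell_{a+Y}(Z).
\end{equation}
Hence $\ell_{b+Y}(Z)\,\ell_c(Y+Z)=\ell_{c+Y}(Z)\,\ell_b(Y+Z)$. Both sides are products of linear forms in the probabilities of $Z$. If $Y$ is regular, unique factorisation shows that $\ell_{c+Y}$ is proportional to $\ell_c(Y+\cdot)$. By \eqref{twoways}, $H(Y+Z)=H(Y)H(Z)$, and by continuity this holds for all $Y$.

On sure delays we get $H(t)=e^{-\beta t}$ for some $\beta$, so $\ell_a(t)=e^{\beta t}U(a+t)^\kappa$. This is \eqref{power}, with the stationary correction defined by $e^{-\kappa\Phi(Z)}=H(Z)\sum_tZ(t)e^{\beta t}$.

{\em Case 2: $\kappa=0$.} Rescale so that $\ell(0)=1$. Computing $g_{bc}(Y+Z)$ in two ways gives
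\[
m_b(Y+Z)\,\ell(Z)=(m_{b+Y}-m_{c+Y})(Z)\,\ell(Y+Z).
\]
As before, $\ell(Y+Z)=\ell(Y)\ell(Z)$, first for regular $Y$ and then for all $Y$. So $\ell(t)=e^{\beta t}$, and \eqref{lin} says that $g_{ac}(Z)=E_Z^\beta\,g_{ac}(t)$. Therefore $\Phi(Z)=E^\beta_Zf_a(t)-f_a(Z)$ does not depend on $a$, which is \eqref{power}. Clearly $\Phi$ vanishes on sure delays. Applying \eqref{power} to $a+Y$ and then to each $a+t$ shows that it is additive.
\end{proof}

For time lotteries the theorem becomes an explicit list.

\begin{corollary}
Let $U((x,0)+Z)=xF(Z)$ on $\cL_1$, where $F$ is continuous and agrees with a discount function $D$ on sure delays. The sure-thing property holds if and only if, for some real parameters and some stationary correction $\Phi$, either
\begin{itemize}
\item $F(Z)=e^{-\Phi(Z)}\big(E_Z^\beta D(t)^\kappa\big)^{1/\kappa}$, or
\item $F(Z)=e^{-\Phi(Z)}D(\Psi_{\beta,\gamma}(Z))$, and $D$ is exponential, strictly log-convex or strictly log-concave.
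\end{itemize}
\end{corollary}

\begin{proof}
Under \eqref{A}, the one-switch property on $\cL_1$ reduces to the one-switch property for dated outcomes. By \cite[Proposition 9 and Lemma 11]{anch}, the latter holds exactly for the three stated kinds of $D$. Now apply Theorem \ref{main}.
\end{proof}

\section{The sure-thing property and discounted utility}\label{secdu}

\subsection{Discount functions that are not one-switch}

In this subsection we drop homogeneity. We assume instead that $\cL$ is $\cL_2$ or $\cL_3$ and that $U$ extends DU. We begin with a uniqueness result.

\begin{lemma}\label{slope}
Let $K$ and $K'$ be strictly increasing functions on open intervals $J$ and $J'$. Suppose that, for each $\theta\in(0,1)$, the functions $\theta K(x)+(1-\theta)K'(x')$ and $\theta x+(1-\theta)x'$ rank the points of $J\times J'$ in the same way. Then $K$ and $K'$ are affine with the same slope.
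\end{lemma}

\begin{proof}
Given $x>y$ and $x'<y'$, choose $\theta$ so that $(x,x')$ and $(y,y')$ are tied. Then the difference quotient of $K$ on $[y,x]$ equals that of $K'$ on $[x',y']$.
\end{proof}

The following lemma takes the place of Lemma \ref{casetwo}. Without homogeneity we have no explicit local formula to extend. Instead we use the riskless sequences to construct a local linearisation everywhere, and then patch these together.

\begin{lemma}\label{linear}
Assume the sure-thing property. Suppose that the three functions $D(s_i+\cdot)$, $i=1,2,3$, are linearly independent on a finite set $E$. Let $\mathcal B$ be the set of sequences with positive outcomes at exactly the dates $s_1,s_2,s_3$.
\begin{enumerate}[(i)]
\item There are continuous strictly increasing functions $\phi_t$, $t\in E$, such that for each $Z\in\cZ_E$ the prospects $a+Z$ are ranked by $\sum_tZ(t)\phi_t(U(a+t))$.
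\item Any other such functions that give these rankings for $a\in\mathcal B$ have the form $\alpha\phi_t+k_t$, with $\alpha>0$ and $k_t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O$ be the relative interior of $\cZ_E$, put $\Omega=O\times(0,\infty)$, and fix $b_0\in\mathcal B$. For a prospect $a$ and $Z\in O$, let $N_a(Z)$ be the number $\lambda$ such that $a$ and $\lambda b_0$ are tied at $Z$. It exists by continuity and the sure-thing property, since $\lambda b_0$ is worse than $a$ at all sure delays in $E$ when $\lambda$ is small, and better when $\lambda$ is large. The function $N_a$ is continuous, and we call its graph in $\Omega$ the graph of $a$. In the same way, each riskless sequence has exactly one multiple whose graph passes through a given point of $\Omega$, and this multiple depends continuously on the point.

A {\em chart} is a continuous function $y$ on an open subset of $\Omega$, locally strictly increasing in its second argument, such that $y(Z,N_a(Z))$ is locally affine in $Z$ for every prospect $a$.

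{\em Step 1: charts exist near every point $\xi\in\Omega$.} Consider the prospects whose graphs pass through $\xi$, and the lines among them defined by $\Delta=\cZ_E$. The members of $\mathcal B$ among them are pairwise distinct and form a two-dimensional family. The members of a line are distinguished by one number, their utility at a fixed delay outside the common hyperplane. No open subset of the plane admits a continuous injection into $\R$, so a line meets this family in a closed set with empty interior.

We can therefore choose $b_1,\dots,b_5\in\mathcal B$ through $\xi$ with no three on a line. Let $R_i=\{\lambda b_i:|\lambda-1|<\varepsilon\}$, where $\varepsilon$ is so small that any three prospects from different $R_i$ are transversal within $\cZ_E$.

Assign fitting functions to $b_1$ and $b_2$, and fit each member of $R_3\cup R_4\cup R_5$ to them. By Lemma \ref{tetra}, members of different sets among these three fit each other. Now fit each member of $R_1\cup R_2$ to $b_3$ and $b_4$. Apply Lemma \ref{tetra}(ii) with the base pairs $(b_3,b_4)$, $(b_4,b_5)$ and $(b_3,b_5)$ in turn. We find that $\ell_q$ and $\ell_{q'}$ fit whenever $q$ and $q'$ belong to different $R_i$.

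For $(Z,n)$ near $\xi$, let $q_i$ be the member of $R_i$ through $(Z,n)$, and put $y(Z,n)=\ell_{q_i}(Z)$. Since the functions fit, this value does not depend on $i$ and is strictly increasing in $n$. It is continuous by Lemma \ref{hyper}.

Let the graph of $a$ pass through $(Z,n)$. If it is the graph of some $q_i$, then $y$ is affine along it. Otherwise the five $q_i$ lie on at least three different lines through $a$, say those containing $q_1,q_2,q_3$. Fit $\ell_a$ to $q_1$ and $q_2$. By Lemma \ref{tetra}(ii) it fits every member of $R_3$ near $q_3$. Hence $y(Z',N_a(Z'))=\ell_a(Z')$ for $Z'$ near $Z$, and $y$ is a chart.

{\em Step 2: there is a chart on all of $\Omega$.} Any chart near $\xi$ assigns affine functions on $\cZ_E$ to $b_1$, $b_2$ and the members of $R_3$ near $b_3$. The difference of the functions assigned to members $q,q'$ of different $R_i$ has the sign of $w_{qq'}$ on an open set where this sign changes, so they fit on $\cZ_E$. As in Lemma \ref{tetra}(i), the functions assigned to $b_1$ and $b_2$ determine the others, and therefore determine the chart near $\xi$.

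Consequently any two charts are locally related by $y'=\alpha y+k(Z)$, with unique $\alpha>0$ and unique affine $k$. Every such transformation of a chart is a chart. So a chart can be continued uniquely along every path in $\Omega$. Since $\Omega$ is convex, the monodromy principle gives a chart $y$ on all of $\Omega$. The functions $\ell_a(Z)=y(Z,N_a(Z))$ are then affine on $O$, and they rank the prospects $a+Z$ for each $Z\in O$.

{\em Step 3: proof of (i).} Extend each $\ell_a$ affinely to $\cZ_E$. By continuity, $U(a+t)>U(b+t)$ implies $\ell_a(t)\ge\ell_b(t)$ for $t\in E$. Define $\phi_t$ by $\phi_t(\lambda U(b_0+t))=\ell_{\lambda b_0}(t)$. It is continuous and non-decreasing. Comparing $a$ with multiples of $b_0$ gives $\ell_a(t)=\phi_t(U(a+t))$.

If $a$ and $b$ cross within $\cZ_E$, then $\ell_a-\ell_b$ is a positive multiple of $w_{ab}$ there, and it gives their ranking on the boundary too. Given $x>0$, choose $a,b\in\mathcal B$ with $U(a+t)=U(b+t)=x$ and $a+t'\succ b+t'$ for some $t'\in E$. For $\lambda$ slightly below $1$, the prospects $\lambda a$ and $b$ cross, so $\phi_t(\lambda x)<\phi_t(x)$. Thus $\phi_t$ is strictly increasing. For pairs that do not cross within $\cZ_E$, the ranking on the boundary now follows from the sure-thing property.

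{\em Step 4: proof of (ii).} For $t\in E$, the map $a\mapsto U(a+t)$ is a positive linear form in the three outcomes of $a\in\mathcal B$. If the forms for $t$ and $t'$ are not proportional, their joint values fill an open cone. Apply Lemma \ref{slope} to small rectangles in this cone, in the coordinates $\phi_t,\phi_{t'}$. The new functions are locally, and hence globally, affine transformations of $\phi_t$ and $\phi_{t'}$ with the same slope. For any two of the forms there is a third that is proportional to neither, so all slopes are equal.
\end{proof}

\begin{theorem}\label{du}
Let $U$ be continuous on $\cL_2$ or $\cL_3$ and extend DU with a discount function that is not one-switch. Then $\succcurlyeq$ exhibits the sure-thing property if and only if $U$ averages utilities.
\end{theorem}

\begin{proof}
{\em ``If''.} This is Proposition \ref{suff}.

{\em ``Only If''.} Since $D$ is positive, \eqref{ode} and Proposition \ref{ba} show that its translates span a space of dimension at least three. Hence Lemma \ref{linear} applies to some $s_1,s_2,s_3$ and to all finite sets $E$ that contain three suitable dates. By its uniqueness part, we obtain functions $\phi_t$ for all $t\in T$, with $\phi_t(1)=0$, that rank the prospects $a+Z$ for every $Z\in\cZ$.

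For a sure delay $s$, the prospects $a+s+Z$ are ranked both by
\[
\sum_tZ(t)\,\phi_t(U(a+s+t))\qquad\text{and by}\qquad\sum_tZ(t)\,\phi_{s+t}(U(a+s+t)).
\]
For small $s$ the dates $s_i+s$ also satisfy the hypothesis of Lemma \ref{linear}, so $\phi_{s+t}=\alpha(s)\phi_t$ for all $t$. By iteration this holds for all $s$, and $\alpha$ is multiplicative. Put $\phi=\phi_0$ and $W=\phi\circ U$. For a crossing pair, $\alpha(t)[W(a+t)-W(b+t)]$ is continuous in $t$ by Lemma \ref{hyper}. So $\alpha$ is continuous on some interval, and $\alpha(t)=e^{\beta t}$.

Let $J$ be the range of $\phi$, an open interval. We have shown that
\[
W(a+Y)=K_Y\big(E_Y^\beta\,W(a+t)\big)
\]
for strictly increasing functions $K_Y$ on $J$. We next prove that they are affine.

Let $P_Y$ be the operator $(P_Yh)(s)=E^\beta_Y\,h(s+t)$, and let $p_a$ be the result of applying it to $W(a+\cdot)$. The prospects $a+Y+Z$ are ranked both by $E_Z^\beta\,p_a(t)$ and by $E^\beta_Z\,K_Y(p_a(t))$. Call $x\in J$ {\em free for $Y$} if there are $a,b\in\mathcal A$ and dates $t,t'$ with
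\[
p_a(t)=p_b(t)=x\quad\text{and}\quad p_a(t')\ne p_b(t').
\]
In that case join $a$ to $b$ by a path in $\mathcal A$, and rescale each member $c$ of the path so that $p_c(t)$ takes a prescribed value near $x$. This shows that the pairs $(p_c(t),p_c(t'))$ cover an open rectangle whose first side contains $x$. By Lemma \ref{slope}, $K_Y$ is affine near $x$.

Fix dated outcomes $a$ and $b$ at the dates $s_1$ and $s_2$, and suppose that some $x$ is not free for $Y$. For every large $\lambda$ the function $p_{\lambda a}$ takes the value $x$ at some date, because $D(t)\to0$. For a suitable $\mu$, the function $p_{\mu b}$ takes the same value at that date, so $p_{\mu b}=p_{\lambda a}$. Thus $P_Y$ annihilates
\begin{equation}\label{kernel}
h=\phi(\mu U(b+\cdot))-\phi(\lambda U(a+\cdot)),
\end{equation}
which is non-zero because $U(a+\cdot)$ and $U(b+\cdot)$ are not proportional.

Now fix any $Y$, and let $Y_\theta$ be the mixture of the delay $0$, with weight $\theta\in(0,1)$, and $Y$. Then $P_{Y_\theta}$ is a positive multiple of $\rho I+P_Y$, where $I$ is the identity and $\rho>0$ is strictly increasing in $\theta$. Suppose that two of the delays $Y_\theta$ have values that are not free. Using the same large $\lambda$ in \eqref{kernel}, we get non-zero functions $h,h'$ with
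\[
P_Yh=-\rho h,\qquad P_Yh'=-\rho'h',\qquad 0<\rho<\rho',
\]
such that $h-h'$ is everywhere non-negative or everywhere non-positive. The operator $P_Y$ is positive, so $(-\rho)^nh-(-\rho')^nh'$ has the same weak sign for all $n$. This is impossible at a date where $h'\ne0$.

Hence $K_{Y_\theta}$ is affine for all $\theta$ with at most one exception. In other words, the points $\big(E^\beta_{Y_\theta}W(a+t),\,W(a+Y_\theta)\big)$, $a\in\cL$, are collinear. Letting $\theta\to0$ shows that $K_Y$ is affine.

It follows that $K_{Y+Z}=K_Y\circ K_Z$, and $K_t$ is the identity for sure delays $t$. Commuting affine maps of $\R$ are either all translations or have a common fixed point. In the first case we obtain the second identity in \eqref{B}. In the other case we subtract the fixed point from $\phi$ and obtain the first.
\end{proof}

Among non-exponential discount functions, the restriction in Theorem \ref{du} is exact.

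\begin{corollary}\label{char}
A non-exponential discount function is one-switch if and only if DU has a continuous extension to $\cL_2$ that exhibits the sure-thing property but does not average utilities.
\end{corollary}

\begin{proof}
{\em ``If''.} This follows from Theorem \ref{du}.

{\em ``Only If''.} Define $U(a+Z)=U(a+\Psi_{0,\gamma}(Z))$ for $a\in\mathcal A$, where $\gamma$ exceeds the parameter $\eta$ of Proposition \ref{ba}. This extension is homogeneous, and it exhibits the sure-thing property by Proposition \ref{suff}. Suppose that it also satisfies \eqref{B}.

Since $D$ is not exponential, the utilities of riskless sequences at two suitable delays cover an open cone. By homogeneity and Lemma \ref{slope}, $\phi(\lambda\,\cdot)$ is an affine transformation of $\phi$ for every $\lambda$. The continuous strictly increasing functions with this property are the increasing affine transformations of $\varphi_\kappa(\ln x)$, $\kappa\in\R$ (see \cite{aczel}).

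Put $\rho(t)=D(t+1)/D(t)$, which is strictly monotone. For $\lambda$ in the interior of its range, the dated outcomes $(1,1)$ and $(\lambda,0)$ cross. The function that Lemma \ref{hyper} assigns to them lies in $V_{0,\gamma}$ by \eqref{A}. By \eqref{B}, it is proportional to
\[
e^{\beta t}D(t)^\kappa\big[\varphi_\kappa(\ln\rho(t))-\varphi_\kappa(\ln\lambda)\big].
\]
Using two values of $\lambda$, we see that $\varphi_\kappa(\ln\rho)$ is a ratio of two members of $V_{0,\gamma}$. Hence $\rho'/\rho$ is a rational function of $e^{\gamma t}$, and the set of complex zeros of $\rho$ is invariant under translation by $2\pi i/\gamma$. But this set is a coset of $(2\pi i/\eta)\mathbb Z$ if $D$ is a sum of exponentials, and a single point if $D$ is linear times exponential. Both contradict the choice of $\gamma$.
\end{proof}

\subsection{The sure-thing property and impatience}

So far we have not required shorter random delays to be better. This requirement restricts the stationary correction.

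\begin{definition}
Preferences exhibit {\em impatience} if $a+Y\succcurlyeq a+Z$ whenever $Z$ first-order stochastically dominates $Y$.
\end{definition}

The next result covers every generalised hyperbolic discount function $D(t)=(1+\eta t)^{-\alpha}$ with $\alpha,\eta>0$.

\begin{corollary}\label{hyp}
Let $U$ be continuous on $\cL_2$ or $\cL_3$ and extend DU, with $D(t+1)/D(t)\to1$ as $t\to\infty$. Then $\succcurlyeq$ exhibits impatience and the sure-thing property if and only if $U(a+t)$ is non-increasing in $t$ for each $a$ and there is a continuous strictly increasing $\phi$ with
\begin{equation}\label{eu}
\phi(U(a+Z))=\sum_tZ(t)\,\phi(U(a+t))\quad\text{for all }a,Z.
\end{equation}
On $\cL_2$ the condition on $U(a+t)$ follows from \eqref{eu}.
\end{corollary}

\begin{proof}
{\em ``If''.} This part and the last sentence are immediate.

{\em ``Only If''.} By Proposition \ref{ba}, $D$ is not one-switch, so \eqref{B} holds. For $x>0$, the dated outcomes $a_n=(x/D(n),n)$ satisfy $U(a_n+t)\to x$ for each $t$. By impatience, $U(a_n+Z)\to x$ for each $Z$. Passing to the limit in \eqref{B}, with $\phi(x)\neq0$, gives $\Phi=0$.

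Impatience implies that $W(a+(t\theta s))-W(a+s)$ is non-increasing in $t$. Dividing by $\theta$ and letting $\theta\to0$, we find that $e^{\beta t}[W(a+t)-W(a+s)]$ is non-increasing in $t$. Given $x>0$ and large $n$, take $a=(1/D(n),0)$ and choose $s$ with $U(a+s)=x$. Compare $t=n$ with $t=n+1$ and let $n\to\infty$. This gives
\[
(e^\beta-1)\big(\phi(1)-\phi(x)\big)\le0.
\]
The choices $x=1/2$ and $x=2$ show that $\beta=0$.
\end{proof}

When the long-run discount rate is positive the correction need not vanish, but for homogeneous preferences we can identify its form. We use the following theorem of Mu et al.\ \cite{mpst}. Suppose that a real function of the distribution of a bounded non-negative random variable is additive for independent sums, respects first-order stochastic dominance, and equals $t$ at each constant $t$. Then it equals $\int\Psi_{0,\nu}\,d\mu(\nu)$ for some probability measure $\mu$ on $[-\infty,\infty]$. Here $\Psi_{0,-\infty}$ and $\Psi_{0,\infty}$ are the essential minimum and maximum.

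\begin{proposition}\label{explicit}
Let $U$ be continuous and homogeneous, and let $\succcurlyeq$ exhibit impatience and the sure-thing property. Suppose that, for some prospect $a$, the limit $r=-\lim_{t\to\infty}t^{-1}\ln U(a+t)$ exists and is finite. Then the correction in Theorem \ref{main} is
\[
\Phi(Z)=r\Big(\int\Psi_{0,\nu}(Z)\,d\mu(\nu)-\Psi_{\beta,\gamma}(Z)\Big)
\]
for some probability measure $\mu$ on $[-\infty,\infty]$, where $\gamma=-\kappa r$ in case (b).
\end{proposition}

\begin{proof}
Let $Z_n$ be the sum of $n$ independent copies of $Z$. We have $\ln U(a+t)=-rt+o(n)$ uniformly for $0\le t\le\max Z_n$. So both \eqref{A} and \eqref{power} give
\[
-\lim_{n\to\infty}\frac1n\ln U(a+Z_n)=\Phi(Z)+r\Psi_{\beta,\gamma}(Z).
\]
Call this limit $\Gamma(Z)$. It is additive, it respects stochastic dominance by impatience, and $\Gamma(t)=rt$. Changing the realisations of a delay by at most $\varepsilon$ therefore changes $\Gamma$ by at most $r\varepsilon$. If $r=0$, then $\Gamma=0$. If $r>0$, then $\Gamma/r$ extends to all bounded delays by rounding, and the quoted theorem applies.
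\end{proof}

For exponential discounting on $\cL_1$, both cases of Theorem \ref{main} now reduce to the representation $x\exp(-r\int\Psi_{0,\nu}(Z)\,d\mu(\nu))$ of \cite{mpst}.

\section{Discussion}\label{disc}

The one-switch property was introduced as a plausible bound on preference reversals. Our results give it a second role. For continuous homogeneous preferences, it is a necessary condition for being consistent under news about a common delay without averaging utilities. For extensions of DU with non-exponential discounting, it identifies exactly the discount functions for which such consistency is possible. Anchugina's linear times exponential family is needed in both statements. In the first it generates the averages $\Psi_{\beta,0}$, which include the everyday practice of replacing an uncertain delay by its mean.

The results also limit how far the non-expected utility preferences of \cite{mpst} can be carried beyond stationarity. An exponential discounter can satisfy impatience and the sure-thing property while violating expected utility over delays. A hyperbolic discounter who evaluates riskless sequences by DU, with unbounded utility, cannot.

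Several questions remain. We have not classified the non-homogeneous extensions of DU when the discount function is one-switch, nor the preferences that are neither homogeneous nor extensions of DU. Proposition \ref{explicit} gives a necessary form for the correction, but does not say which parameters produce impatience. On $\cL_3$ our theorems describe the evaluation of independent delays, and not of other risks. Finally, we used the strict form of the sure-thing property. It would be natural to ask whether its weak form is related in the same way to the weak one-switch property of \cite{anch}.

\end{document}
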